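# The Price of Exact Value Uncertainty in Model-Based Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A line of work in model-based reinforcement learning computes ever sharper descriptions of the posterior uncertainty in a policy's value, on the premise that sharper estimates explore better. We determine the worst-case Bayesian regret of this approach and show that the premise fails under its own assumptions. Consider $K$ episodes in an acyclic MDP with $S$ states, $A$ actions and independent Dirichlet priors. Ranking policies by the first $k$ moments of their values costs a factor of roughly $A^{S/k}$ in regret, however the ranking is tuned. In particular, the exact variance can give linear regret for exponentially many episodes. With the entire value distribution, the best achievable regret is $\tilde\Theta(S\sqrt{AK})$. In contrast, the loosest uncertainty Bellman equation attains $\tilde O(\sqrt{SAK})$, so optimal exploration must play policies whose values are stochastically dominated. The local term of that equation is the ratio of epistemic to total variance. A recursion built on this ratio needs neither independence nor acyclicity, and has regret $O(d\sqrt{K\log(KH)})$ at horizon $H$ under every prior of dimension $d$.

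## 1 INTRODUCTION

A Bayesian reinforcement learning (RL) agent holds a posterior over environments, and therefore a posterior over the value of each policy. A natural way to explore is to prefer policies whose value is high or uncertain. O'Donoghue et al. (2018) made this practical with an uncertainty Bellman equation (UBE), whose solution bounds the posterior variance of the value. Zhou et al. (2020) tightened the bound. Luis et al. (2023a) removed the remaining gap and proposed to maximize the posterior mean plus a multiple of the exact standard deviation. Later work scaled this method up (Luis et al., 2023b) and recovered the whole value distribution (Luis et al., 2024).

Each step was motivated by the expectation that more accurate uncertainty yields more efficient exploration. To our knowledge, the evidence for this is empirical, and no regret bound of either sign is known for the objective of Luis et al. (2023a). We ask how well an agent can explore if it knows the uncertainty in every policy's value exactly and ranks policies accordingly.

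**Our contribution.** We answer this question with nearly matching upper and lower bounds.

| Signal used to rank policies | Worst-case Bayesian regret | Result |
|---|---|---|
| Mean and exact variance | $A^{(1+o(1))S/2}\sqrt K$ | Theorem 1 |
| First $k$ moments | $A^{(1+o(1))S/k}\sqrt K$ | Theorem 1 |
| Entire value distribution | $\tilde\Theta(S\sqrt{AK})$ | Theorem 2 |
| Mean and count-based UBE | $\tilde O(\sqrt{SAK})$ | Theorem 3 |

*Table 1: Rates over Dirichlet priors, each capped at $K$. The first two rows take $k$ fixed and $A=S\to\infty$.*

The lower bounds hold even when the prior is correct, inference is exact, and the ranking is retuned in every episode with full knowledge of the prior and the data. We then identify why the count-based equation succeeds: it propagates the *fraction* of one-step variance that is epistemic. Theorem 4 turns this into a guarantee for arbitrary priors, with cycles and correlated transitions allowed.

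**Related work.** The closest negative result is due to Janz et al. (2019). They show that a UBE fails on a tree when it is used to sample action values independently. Our bounds concern optimistic selection and cover all monotone rules, including those that see the full distribution. A gap of order $\sqrt d$ between ellipsoidal and coordinatewise penalties, similar in spirit to Theorem 2, is known for offline contextual bandits (Li et al., 2022).

Several provably efficient Bayesian methods attach a bonus to each transition. The bonus may be an inverse count (Kolter and Ng, 2009), a standard deviation (Sorg et al., 2010), a one-step quantile (Tiapkin et al., 2022) or the square root of an information gain (Kandemir and Çelikok, 2026). None of these ranks policies by their value distributions. Lee and Oh (2025) proved that a suitably scaled inverse-count bonus is minimax optimal at leading order. Theorem 3 is a Bayesian relative of their result, and serves here as the benchmark for the lower bounds.

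For linear mixture MDPs, Zhou and Gu (2022) obtain $\tilde O(d\sqrt K+d^2)$ regret using confidence sets and a hierarchy of moment estimates. Li and Luo (2024) and Goo and Hong (2026) analyze posterior sampling, and the latter obtain minimax rates under arbitrary priors in the time-inhomogeneous setting. Theorem 4 uses only two posterior variances per backup, with no sampling or confidence sets. Its proof adapts the quadratic correction of Lee and Oh (2025) and the log-determinant argument of Hamidi and Bayati (2021).

## 2 PROBLEM STATEMENT

Episodes last $H$ steps and start at $s_1$. There are $S$ non-terminal states, an absorbing state $s_T$ with zero reward, and at most $A\ge2$ actions per state. The reward $r(s,a)\ge0$ is known and the transition function $p$ is not. Policies are deterministic, although the agent may choose among them at random. We write $V^{\pi,p}$ and $V^{*,p}$ for the undiscounted value of $\pi$ and the optimal value. All values are assumed to lie in $[0,1]$. A value written without an argument is evaluated at $s_1$.

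The transition function is drawn from a known prior $\Phi_1$. Before episode $t$ the posterior is $\Phi_t$, with expectation $\mathbb E_t$, variance $\mathbb V_t$ and mean $\bar p_t$. An agent that plays $\pi_1,\dots,\pi_K$ has Bayesian regret
$$\mathrm{BR}(K)=\mathbb E\sum_{t=1}^K\big(V^{*,p}-V^{\pi_t,p}\big).$$

Theorems 1–3 use the standard assumptions of the UBE literature, in their conjugate form.

**Assumption 1** (Independent Dirichlet transitions). *The rows $p(\cdot\mid s,a)$ are independent. Each is either known or Dirichlet on a known set of successors.*

**Assumption 2** (Acyclic MDP). *The possible transitions among non-terminal states form an acyclic graph whose paths contain at most $H$ states.*

Under these assumptions the step index can be dropped, and there are at most $A^S$ policies. An episode uses each row at most once. Averaged over $\Phi_t$, a trajectory therefore has the same law as under $\bar p_t$, and $\bar V_t^\pi:=\mathbb E_t[V^{\pi,p}]=V^{\pi,\bar p_t}$.

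For a function $f$ on states, let $pf(s,a)=\sum_{s'}p(s'\mid s,a)f(s')$. At a pair $(s,a)$, the *epistemic* and *total* variances of $f$ are
$$w_t(f)=\mathbb V_t[pf(s,a)],\qquad \sigma_t^2(f)=\mathbb V_{s'\sim\bar p_t(\cdot\mid s,a)}[f(s')].$$
Let $n_t(s,a)$ be the sum of the posterior Dirichlet parameters, with $n_t=\infty$ for known rows. The Dirichlet covariance formula gives
$$w_t(f)=z_t(s,a)\,\sigma^2_t(f),\qquad z_t(s,a):=\frac1{n_t(s,a)+1}.\tag{1}$$

We compare three measures of uncertainty. The first is the exact variance $U_t^\pi=\mathbb V_t[V^{\pi,p}]$, computed by the UBE of Luis et al. (2023a). The other two vanish at $s_T$ and solve, with $a=\pi(s)$,
$$W_t^\pi(s)=w_t(\bar V_t^\pi)+\bar p_tW_t^\pi(s,a),\qquad Z_t^\pi(s)=z_t(s,a)+\bar p_tZ_t^\pi(s,a).\tag{2}$$
Here $W$ is the bound of Zhou et al. (2020). Up to the scale of its local term, $Z$ is the count-based UBE of O'Donoghue et al. (2018). Corollary 1 of Luis et al. (2023a) gives $U\le W$, and (1) gives $W\le Z/4$.

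Given an uncertainty estimate $\hat U$ and a gain $\lambda_t\ge0$, variance-driven exploration plays
$$\pi_t\in\arg\max_\pi\ \bar V_t^\pi+\lambda_t\sqrt{\hat U_t^\pi}.\tag{3}$$
We call such a score an *index*. Equation (3) applies it *globally*, at $s_1$. Policy iteration applies it *statewise*: it seeks a policy whose action at each $s$ maximizes the same index of $Q^{\pi_t,p}(s,\cdot)$. Our lower bounds cover both versions.

## 3 LIMITS OF VALUE UNCERTAINTY

We begin with moments. Fix an integer $k\ge2$ and a tolerance $C\ge1$, and let
$$D_{t,k}^\pi=\big(\mathbb E_t|V^{\pi,p}-\bar V_t^\pi|^k\big)^{1/k}.$$
We say that $\pi'$ *outranks* $\pi$ in episode $t$ if
$$\bar V_t^{\pi'}>\bar V_t^\pi\qquad\text{and}\qquad\sqrt{U_t^{\pi'}}>C\max\Big\{\sqrt{W_t^\pi},\,D_{t,k}^\pi\Big\}.$$

Objective (3) never selects an outranked policy if $U\le\hat U\le C^2W$, whatever the gains $\lambda_t\ge 0$. This includes the exact variance, the bound $W$, and the estimate of Luis et al. (2023a) with local uncertainty clipped at zero. The same is true of any index that increases strictly with the mean and weakly with $D_{t,2},\dots,D_{t,k}$.

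**Theorem 1.**

*(a) Let $S\ge4$ and suppose that $\Lambda:=C^{-1}\big(A/\log(2S)\big)^{(S-3)/k}\ge32$. For every $K$ there is a prior satisfying Assumptions 1 and 2, with $H=S-1$, on which every agent that never plays an outranked policy has*
$$\mathrm{BR}(K)\ge\tfrac1{45}\min\{K,\ \Lambda\sqrt K\}.$$

*(b) For a suitable $\eta=\eta(S,A,K,k)$, the agent that maximizes $\bar V_t^\pi+\eta(D_{t,k}^\pi)^{k/(k-1)}$ never plays an outranked policy. Under Assumptions 1 and 2 it has*
$$\mathrm{BR}(K)\le30\,A^{S/k}\sqrt{(k+\log(2S))\,SAK\log(eK)}.$$

*Proof.* See Appendix A.2. ∎

For $k=2$, regret remains linear for a number of episodes exponential in the horizon. The tolerance $C$ shows that approximation does not help: every estimate within a polynomial factor of the true variance fails. When $A=S$, polynomial regret is possible exactly when $k=\Omega(S)$.

One might respond by using the whole distribution. We say that $\pi'$ *dominates* $\pi$ in episode $t$ if, at every level in $(0,1)$, the posterior quantile of $V^{\pi',p}$ is strictly larger than that of $V^{\pi,p}$. A dominated policy cannot maximize a quantile, a conditional value at risk or the expectation of a strictly increasing utility.

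**Theorem 2.** *There are absolute constants $c,c_0>0$ such that the following hold.*

*(a) If $S\ge c_0\log A$, then for every $K$ there is a prior satisfying Assumptions 1 and 2, with $H=O(\log S)$, on which every agent that never plays a dominated policy has*
$$\mathrm{BR}(K)\ge c\min\{K,\ S\sqrt{AK}\}.$$

*(b) The agent that maximizes the posterior $(1-A^{-S}/K)$-quantile of $V^{\pi,p}$ never plays a dominated policy. Under Assumptions 1 and 2 it has*
$$\mathrm{BR}(K)\le1+15\sqrt{(S\log A+\log(2SK))\,SAK\log(eK)}.$$

*Proof.* See Appendix A.3. ∎

Both lower bounds have the same cause. A region of the MDP can be likely to contain an excellent policy even though each individual policy in it looks mediocre and well understood. The benefit of exploring the region lies in learning which policy to choose. No single policy's value distribution records that benefit.

### 3.1 Toy Example

The failure already occurs with uniform priors. The start state offers a *decoy*, which pays $1/10$ with an unknown probability, and a combination *lock* with $m$ stages. Each stage has $m$ actions, and each action advances with an unknown probability and otherwise ends the episode. Passing all stages pays $1$. All unknown probabilities are independent and uniform on $[0,1]$.

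| Policy | $\bar V$ | $U$ | $W$ | $Z$ |
|---|---|---|---|---|
| Any lock policy, before entering | $2^{-m}$ | $3^{-m}-4^{-m}$ | $\frac13(2^{-m}-4^{-m})$ | $\frac23(1-2^{-m})$ |
| Decoy after $j$ plays | $\ge\frac1{10(j+2)}$ | $\ge\frac1{300(j+2)^2}$ | equal to $U$ | $\frac1{j+3}$ |

*Table 2: Only the loosest estimate, $Z$, registers that the lock is unexplored.*

The best lock policy has expected value $(m/(m+1))^m\ge1/e$. Yet the decoy has larger $\bar V$, $U$ and $W$ whenever $j+2\le2^{m/2}/10$. For $m=100$, objective (3) with $U$ or $W$ does not enter the lock in the first $10^{14}$ episodes, for any sequence of gains. It loses more than $0.3$ per episode in expectation.

## 4 RATIO-DRIVEN OPTIMISTIC EXPLORATION

The same objective succeeds with the loosest of the three estimates.

**Theorem 3.** *Under Assumptions 1 and 2, the global objective (3) with $\hat U=Z$ and $\lambda_t=15\sqrt{\log(SAK)}$ has*
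$$\mathrm{BR}(K)\le1+15\sqrt{SAK\log(SAK)\log(eK)}.$$

*Proof.* See Appendix A.4. ∎

Up to logarithms, this is the minimax order for tabular RL with values in $[0,1]$ (Azar et al., 2017; Domingues et al., 2021). The bound holds on the hard priors of Theorems 1 and 2. For $K\ge S^2A$, avoiding dominated policies therefore costs a factor $\sqrt S$ on the prior of Theorem 2, up to logarithms.

Equation (1) shows what $Z$ measures. Its local term is the epistemic variance divided by the total variance. Deep in the lock both variances are tiny, because the mean values downstream are tiny, but their ratio remains $1/3$.

The ratio makes sense for any posterior, even one without visit counts. Algorithm 1 propagates a regularized version of it. From here on we drop Assumptions 1 and 2, restore the step index, and treat $s_T$ as an ordinary state.

> **Algorithm 1** Ratio-based uncertainty propagation
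>
> **Input:** posterior $\Phi_t$, gain $\eta\ge2$, and $\varepsilon=(KH)^{-2}$.
>
> 1. Set $\tilde V_{H+1}=0$.
> 2. For $h=H,\dots,1$, put $f=\tilde V_{h+1}$ and compute at every $(s,a)$
> $$\mu=\bar p_tf(s,a),\quad g=(f-\mu)^2,\quad\sigma^2=\bar p_tg(s,a),\quad\omega=w_t(f)+w_t(g)+\varepsilon.$$
> Let $\rho=\rho_{t,h}(s,a)$ be the positive solution of $\rho=\omega/(\sigma^2+\rho)$, and set
> $$\tilde Q_h(s,a)=\min\{1,\ r(s,a)+\mu+\eta\rho\},\qquad\tilde V_h(s)=\max_a\tilde Q_h(s,a).$$
> 3. Play the policy $\pi_t$ that is greedy for $\tilde Q$.

The *dimension* of a prior is the dimension of the affine hull of its support. A linear mixture model with $d$ parameters has dimension at most $d$, regardless of the number of states.

**Theorem 4.** *Let $\ell=\log(1+K^2H^2)$ and $\eta=\max\{2,\frac13\sqrt{K/\ell}\}$. For every prior of dimension $d$, Algorithm 1 has*
$$\mathrm{BR}(K)\le24\,d\sqrt{K\ell}.$$

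*Proof.* See Appendix A.5. ∎

The bound has no lower-order term, and the algorithm does not need to know $d$. The order $d\sqrt K$ cannot be improved in general, even for linear bandits (Dani et al., 2008).

**Runtime complexity.** Algorithm 1 is one pass of backward induction. If the posterior is supported on $N$ models, it costs $O(NHS^2A)$ operations per episode. Objective (3) involves a search over policies, but Appendix A.4 shows that the bound of Theorem 3 is also attained by backward induction on a linearized objective.

## 5 CONCLUSIONS

We characterized the worst-case cost of exploring by the posterior uncertainty of policy values. A fixed number of moments costs an exponential factor, and the full distribution still costs $\sqrt S$. Propagating the epistemic fraction of one-step variance avoids both losses under Dirichlet priors, and extends to correlated posteriors and MDPs with cycles.

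The lower bounds are worst-case over priors, so they are compatible with the gains that exact variances show on particular benchmarks. They concern the values of fixed deterministic policies. They do not apply to posterior sampling or to rules based on the distribution of the optimal value. Our upper bounds assume exact posterior quantities, and their robustness to approximate inference remains open.

## References

- M. G. Azar, I. Osband, R. Munos (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- V. Dani, T. Hayes, S. Kakade (2008). Stochastic linear optimization under bandit feedback. *COLT*.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko (2021). Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. *ALT*.
- T. Goo, K. Hong (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- N. Hamidi, M. Bayati (2021). The elliptical potential lemma for general distributions with an application to linear Thompson sampling. arXiv:2102.07987.
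- D. Janz et al. (2019). Successor uncertainties: exploration and uncertainty in temporal difference learning. *NeurIPS*.
- M. Kandemir, M. M. Çelikok (2026). What information buys in active inference. arXiv:2610.19046.
- J. Z. Kolter, A. Ng (2009). Near-Bayesian exploration in polynomial time. *ICML*.
- H. Lee, M. Oh (2025). Minimax optimal reinforcement learning with quasi-optimism. *ICLR*.
- G. Li, C. Ma, N. Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*.
- Y. Li, Z.-Q. Luo (2024). Prior-dependent analysis of posterior sampling reinforcement learning with function approximation. arXiv:2403.11175.
- C. E. Luis, A. G. Bottero, J. Vinogradska, F. Berkenkamp, J. Peters (2023a). Model-based uncertainty in value functions. *AISTATS*.
- C. E. Luis et al. (2023b). Model-based epistemic variance of values for risk-aware policy optimization. arXiv:2312.04386.
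- C. E. Luis et al. (2024). Value-distributional model-based reinforcement learning. *JMLR*.
- O. Marchal, J. Arbel (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*.
- B. O'Donoghue, I. Osband, R. Munos, V. Mnih (2018). The uncertainty Bellman equation and exploration. *ICML*.
- J. Sorg, S. Singh, R. Lewis (2010). Variance-based rewards for approximate Bayesian reinforcement learning. *UAI*.
- D. Tiapkin et al. (2022). From Dirichlet to Rubin: optimistic exploration in RL without bonuses. *ICML*.
- D. Zhou, Q. Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
- Q. Zhou, H. Li, J. Wang (2020). Deep model-based reinforcement learning via estimated uncertainty and conservative policy optimization. *AAAI*.

---

# Supplementary Material

## A THEORY PROOFS

### A.1 Supporting Lemmas

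Assumptions 1 and 2 are in force until Appendix A.5. The first lemma is a standard Bernstein-type bound, which we prove for completeness.

**Lemma 1.** *Fix $(s,a)$, a function $f$ with values in $[0,1]$, and $L\ge1/4$. Let $b=8Lz_t(s,a)$. With posterior probability at least $1-e^{-L}$,*
$$(p-\bar p_t)f(s,a)\le\beta_f(s,a):=\sqrt{b\,\sigma_t^2(f)}+b.$$

*Proof.* Write $n=n_t(s,a)$, $\sigma^2=\sigma_t^2(f)$, $x=\beta_f(s,a)$ and $u=\bar p_tf(s,a)+x$. The claim is trivial if the row is known or if $u\ge1$. The latter covers $n<1$, since then $b\ge1$. So assume that $u<1$ and $1\le n<\infty$, which gives $b\ge4L/n$.

Represent the row by normalizing independent variables $G_i\sim\mathrm{Gamma}(n\bar p_t(i\mid s,a))$. Then $pf>u$ exactly when $\sum_iG_i(f(i)-u)>0$. Recall that $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. For $0\le v\le1/2$, the Chernoff bound and $x^2\le x$ give
$$\Pr(pf>u)\le\prod_i\big(1-v(f(i)-u)\big)^{-n\bar p_t(i\mid s,a)}\le e^{-n(vx-v^2(\sigma^2+x))}.$$
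Take $v=x/(2(\sigma^2+x))$. Since $x^2\ge b(\sigma^2+x)$, the right side is at most $e^{-nb/4}\le e^{-L}$. ∎

The next lemma accumulates these errors by the usual total-variance argument (see Azar et al., 2017).

**Lemma 2.** *Let $L\ge1/4$.*

*(i) With posterior probability at least $1-SAe^{-L}$, we have $V^{*,p}\le\max_\pi\big(\bar V_t^\pi+15\sqrt{LZ_t^\pi}\big)$.*

*(ii) For each $\pi$, with posterior probability at least $1-2Se^{-L}$, we have $|V^{\pi,p}-\bar V_t^\pi|\le15\sqrt{LZ_t^\pi}$.*

*Proof.* Fix a policy $\pi$. Let $\bar{\mathbb E}\sum$ denote the expected sum over the non-terminal states of its trajectory under $\bar p_t$. Suppose that $f$ takes values in $[0,1]$, that $f(s_T)=0$, and that the residual $\xi=f-r-\bar p_tf$ satisfies $\xi\le\beta_f$ at every pair $(s,\pi(s))$. Put
$$B=8LZ_t^\pi,\qquad E=\bar{\mathbb E}\sum\beta_f,\qquad T=\bar{\mathbb E}\sum\sigma_t^2(f).$$
Telescoping gives $f(s_1)-\bar V_t^\pi=\bar{\mathbb E}\sum\xi$, and also
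$$T\le\bar{\mathbb E}\sum\big(f^2-(\bar p_tf)^2\big)\le2\,\bar{\mathbb E}\sum(r+\beta_f)\le2(1+E).$$
By Cauchy–Schwarz, $E\le\sqrt{BT}+B\le\sqrt{2B}+E/2+2B$. Hence $E\le2\sqrt{2B}+4B$, and
$$\min\{1,E\}\le5\sqrt B\le15\sqrt{LZ_t^\pi}.\tag{4}$$

For (i), define $f(s)=\max_a\min\{1,(r+\bar p_tf+\beta_f)(s,a)\}$ by backward induction, and let $\pi$ be greedy. This $f$ is determined by the posterior. By Lemma 1, with the stated probability $pf\le\bar p_tf+\beta_f$ at all pairs. On that event $V^{*,p}(s)\le f(s)$ for all $s$, by induction. Moreover $f(s_1)-\bar V_t^\pi\le\min\{1,E\}$, so (4) applies.

For (ii), take $f=V^{\pi,p}(\cdot)$, so that $\xi=(p-\bar p_t)f$. By acyclicity, the values of $f$ at the successors of $(s,\pi(s))$ are independent of that row. Applying Lemma 1 conditionally to $f$ and $1-f$ gives $|\xi|\le\beta_f$ at all states, with the stated probability. Then $|f(s_1)-\bar V_t^\pi|\le\min\{1,E\}$. ∎

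**Lemma 3.** *Every agent satisfies $\sum_{t\le K}\mathbb E[Z_t^{\pi_t}]\le SA\log(eK)$.*

*Proof.* Given the history and $\pi_t$, the trajectory has its law under $\bar p_t$. The left side is therefore the expected sum of $z_t(s,a)$ over the pairs actually visited. A pair is visited at most once per episode, and its $j$-th visit contributes at most $1/j$. ∎

Both lower bounds use the following structure. A *decoy* is an action that leads to a state paying $1$ with an unknown probability $X$, and otherwise ends the episode. The start state has two actions. The first leads through known deterministic transitions, with no reward, to a choice among decoys. The second enters a *branch* whose unknown rows are independent of the decoys.

We draw in advance an infinite sequence of outcomes for each decoy. Its posterior mean $\mu_j$ after $j$ plays is a martingale that converges almost surely to $X$.

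**Lemma 4.** *Let $\mathcal E$ be an event determined by the decoys and their outcomes, with $\Pr(\mathcal E)\ge1/2$. Suppose that on $\mathcal E$ every decoy has $X\le x$ and the agent does not enter the branch in $K$ episodes. If the optimal value $Y^*$ of the branch has $\mathbb E[Y^*]\ge y>x$, then $\mathrm{BR}(K)\ge K(y-x)/2$.*

*Proof.* The regret of each episode is non-negative, and on $\mathcal E$ it is at least $Y^*-x$. The variable $Y^*$ is independent of $\mathcal E$. ∎

### A.2 Proof of Theorem 1

**Part (a).** Put
$$m=S-3,\qquad q=\frac{\log(2S)}A,\qquad\Delta=\tfrac14\min\{1,\Lambda/\sqrt K\}.$$
Then $q^{m/k}=1/(C\Lambda)$, so $q<1$.

Entering the branch pays $1/2$ and leads to a lock with $m$ stages. At stage $i$, action $a\in\{1,\dots,A\}$ advances with probability $\theta_{ia}\sim\mathrm{Beta}(q\nu,(1-q)\nu)$ and otherwise terminates. The state after the last stage pays $\Delta$. Together with $s_1$ and the decoy's payoff state, this uses $S$ states.

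As $\nu\to0$, $\mathbb E[\max_a\theta_{ia}]$ tends to $1-(1-q)^A\ge1-1/(2S)$. Fix $\nu$ small enough that this expectation is at least $m/(m+1)$. Independence across stages gives $\mathbb E[Y^*]\ge1/2+\Delta/e$.

A lock policy has value $1/2+\Delta P$, where $P\in[0,1]$ is a product of $m$ independent variables of mean $q$. Until the lock is entered, its posterior equals its prior. Thus $\bar V_t^\pi=1/2+\Delta q^m$ and $\mathbb E|P-\mathbb EP|^k\le\mathbb V[P]\le q^m$. Since $\mathbb V[\theta_{ia}]\le q(1-q)$, equation (2) gives
$$W_t^\pi\le\Delta^2\sum_{i=1}^mq^{i-1}\,q(1-q)\,q^{2(m-i)}\le\Delta^2q^m.$$
Every lock policy therefore satisfies
$$\bar V_t^\pi<\tfrac12+\tfrac\Delta{16},\qquad C\max\Big\{\sqrt{W_t^\pi},D_{t,k}^\pi\Big\}\le\frac\Delta\Lambda.\tag{5}$$

The other action at $s_1$ is a single decoy. Its Beta prior has mean $1/2+\Delta/8$ and parameter sum $n=128/\Delta^2$, so its variance is at most $1/(4n)$. Let $\mathcal E$ be the event that $|\mu_j-\mu_0|\le\Delta/16$ for all $j$. Doob's maximal inequality gives $\Pr(\mathcal E^c)\le64/(n\Delta^2)=1/2$.

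On $\mathcal E$, in each of the first $K$ episodes the decoy has posterior mean at least $1/2+\Delta/16$. Its posterior variance is
$$\frac{\mu_j(1-\mu_j)}{n+j+1}>\frac1{5(n+K)}=\frac{\Delta^2}{640+5K\Delta^2}\ge\frac{\Delta^2}{\Lambda^2},$$
where we used $K\Delta^2\le\Lambda^2/16$ and $\Lambda\ge32$. By (5), the decoy outranks every lock policy. By induction on $t$, the lock is never entered. The same holds for a statewise index, because at $s_1$ it compares the decoy with some lock policy.

Lemma 4 with $x=1/2+3\Delta/16$ gives $\mathrm{BR}(K)\ge\frac12(\frac1e-\frac3{16})K\Delta\ge0.09K\Delta$, which proves the claim.

**Part (b).** Since $D_{t,k}^{\pi'}\ge\sqrt{U_t^{\pi'}}$, an outranked policy cannot maximize the index, which we denote by $I_t(\pi)$.

If $Z_t^\pi>0$, Lemma 2(ii) shows that $|V^{\pi,p}-\bar V_t^\pi|^2/(225Z_t^\pi)$ is stochastically at most $\log(2S)$ plus a standard exponential variable. The latter has $L^k$ norm at most $k$, so
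$$(D_{t,k}^\pi)^2\le225\,(k+\log(2S))\,Z_t^\pi.$$
This also holds if $Z_t^\pi=0$, since the value is then known. Put $\zeta^2=225(k+\log(2S))SA\log(eK)/K$. As $k/(k-1)\le2$, Lemma 3 and Jensen's inequality give
$$\sum_t\mathbb E\big[(D_{t,k}^{\pi_t})^{k/(k-1)}\big]\le K\zeta^{k/(k-1)}.$$

For $u>0$ we have $(y-u)_+\le|y|^k/u^{k-1}$. Hence $\mathbb E_t(V^{\pi,p}-I_t(\pi))_+\le\eta^{1-k}$ for every $\pi$. Since $V^{*,p}\le I_t(\pi_t)+\sum_\pi(V^{\pi,p}-I_t(\pi))_+$, we obtain
$$\mathrm{BR}(K)\le K\big(A^S\eta^{1-k}+\eta\zeta^{k/(k-1)}\big).$$
The choice $\eta=A^{S/k}\zeta^{-1/(k-1)}$ makes the right side $2KA^{S/k}\zeta$. ∎

### A.3 Proof of Theorem 2

We use the following consequence of Marchal and Arbel (2017). If $X\sim\mathrm{Beta}(\alpha,\beta)$, then for all real $v$,
$$\mathbb E\,e^{v(X-\mathbb EX)}\le e^{v^2/(8(\alpha+\beta))}.\tag{6}$$

The main step compares one Beta variable with a gated average of many.

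**Lemma 5.** *Let $M\ge2^{15}$ and $b\ge1$ be integers, and put $n=Mb$ and $\Delta=1/(128\sqrt b)$. Let $\theta_0\sim\mathrm{Beta}(1/\Delta,1)$ and $\theta_1,\dots,\theta_M\sim\mathrm{Beta}(b,b)$ be independent, and set*
$$Y=\theta_0Y',\qquad Y'=\frac14+\frac1{2M}\sum_{i=1}^M\theta_i.$$
*Let $X\sim\mathrm{Beta}(\alpha,\beta)$ have mean at least $1/2+\Delta$, with $n\le\alpha+\beta\le2n$. Then every quantile of $X$ at a level in $(0,1)$ strictly exceeds that of $Y$.*

*Proof.* Both distribution functions are continuous, so it suffices to show that $F_X(x)<F_Y(x)$ on $(0,1)$. Note that $n\Delta^2=M/2^{14}\ge2$. By (6),
$$F_X(\tfrac12+\tfrac\Delta2)\le e^{-n\Delta^2/2}<\tfrac12.\tag{7}$$

*Case $x\le1/2$.* The variable $Y'$ is symmetric about $1/2$, so
$$F_Y(x)\ge\Pr(Y'\le\tfrac12)\Pr(\theta_0\le2x)=\tfrac12(2x)^{1/\Delta}.$$
We have $\alpha-\beta\ge2n\Delta\ge1/\Delta$. The density of $X$ divided by $x^{1/\Delta-1}$ is proportional to $x^{\alpha-1/\Delta}(1-x)^{\beta-1}$, which is therefore non-decreasing on $(0,1/2]$. It follows that $F_X(x)/x^{1/\Delta}$ is non-decreasing there. By (7), $F_X(x)<\frac12(2x)^{1/\Delta}$.

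*Case $1/2<x\le1/2+\Delta/2$.* Here $F_Y(x)\ge1/2$, and (7) applies.

*Case $x=1/2+u$ with $\Delta/2<u\le1/4$.* Applying (6) to each $\theta_i$ gives $\Pr(Y>x)\le\Pr(Y'>x)\le e^{-16nu^2}$.

Since $\alpha\ge\beta$, the variable $X$ is stochastically larger than $X'\sim\mathrm{Beta}(\beta,\beta)$. Moreover $(2X'-1)^2\sim\mathrm{Beta}(1/2,\beta)$. Take independent $G_1,G_2\sim\mathrm{Gamma}(1/2)$ and $G_1',G_2'\sim\mathrm{Gamma}(\beta)$. Then
$$\frac{G_1+G_2}{G_1+G_2+G_1'+G_2'}\le\max_{i=1,2}\frac{G_i}{G_i+G_i'}.$$
The left side is $\mathrm{Beta}(1,2\beta)$, so it exceeds $4u^2$ with probability $(1-4u^2)^{2\beta}$. Each ratio on the right is $\mathrm{Beta}(1/2,\beta)$. A union bound and the symmetry of $X'$ give
$$\Pr(X>x)\ge\tfrac14(1-4u^2)^{2\beta}\ge\tfrac14e^{-11nu^2}.$$
The last step uses $\beta\le n$ and $-\log(1-y)\le4y/3$ on $[0,1/4]$. This exceeds $e^{-16nu^2}$, because $5nu^2>5/2>\log4$.

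*Case $x>3/4$.* Here $F_Y(x)=1>F_X(x)$. ∎

**Part (a).** Put
$$M=\lfloor(S-4)/2\rfloor,\qquad N=M(A-1)+1,\qquad b=\lceil K/(MN)\rceil,$$
and take $n$ and $\Delta$ as in Lemma 5. For $c_0$ large enough, $M\ge2^{15}$ and $M\ge2^{13}\log(4N)$.

The first action at $s_1$ leads to a balanced tree of $M$ states, each with $A$ actions. Of these actions, $M-1$ are the deterministic edges of the tree. The other $N$ are decoys, whose Beta priors have mean $1/2+2\Delta$ and parameter sum $n$.

The second action reaches a hub with probability $\theta_0\sim\mathrm{Beta}(1/\Delta,1)$ and otherwise terminates. The hub moves to one of $M$ states, uniformly at random. Each of these states $i$ has two actions. Action $a$ pays $1/4$ and, with probability $\theta_{ia}\sim\mathrm{Beta}(b,b)$, leads to a state paying $1/2$. The construction uses $2M+4\le S$ states and has depth $O(\log S)$. Until the branch is entered, the value of every branch policy has the law of $Y$ in Lemma 5.

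We next bound the optimal value of the branch. For independent $\theta,\theta'\sim\mathrm{Beta}(b,b)$,
$$\mathbb E|\theta-\theta'|\ge\mathbb E|\theta-\tfrac12|=\binom{2b}b2^{-2b-1}\ge\frac1{4\sqrt b}.$$
Thus $\mathbb E\max\{\theta,\theta'\}\ge1/2+16\Delta$. Since $\mathbb E\theta_0\ge1-\Delta$,
$$\mathbb E[Y^*]\ge(1-\Delta)(\tfrac12+8\Delta)\ge\tfrac12+7\Delta.$$

Let $\mathcal E$ be the event that every decoy satisfies $|\mu_j-\mu_0|\le\Delta$ for all $j$. Doob's inequality and (6) give $\Pr(\mathcal E^c)\le2Ne^{-2n\Delta^2}\le1/2$.

Since $K\le Nn$, at the start of each episode some decoy has been played fewer than $n$ times. On $\mathcal E$, Lemma 5 shows that this decoy dominates every branch policy. By induction on $t$, the branch is never entered.

The same holds for a statewise index that increases strictly under domination. Induction from the leaves shows that the tree passes up a decoy of maximal index. At $s_1$, this index exceeds that of every branch policy.

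Lemma 4 with $x=1/2+3\Delta$ now gives
$$\mathrm{BR}(K)\ge2K\Delta=\frac K{64\sqrt b}\ge\frac1{91}\min\{K,\sqrt{MNK}\}.$$
The claim follows from $MN\ge M^2A/2$.

**Part (b).** A dominated policy cannot maximize a quantile. Let $\delta=A^{-S}/K$, and let $I_t(\pi)$ be the posterior $(1-\delta)$-quantile of $V^{\pi,p}$. A union bound over policies gives $\mathbb E_t[V^{*,p}]\le I_t(\pi_t)+1/K$. Lemma 2(ii) with $L=\log(2S/\delta)$ gives $I_t(\pi)\le\bar V_t^\pi+15\sqrt{LZ_t^\pi}$. Sum over $t$, then apply Cauchy–Schwarz and Lemma 3. ∎

### A.4 Proof of Theorem 3

Let $\lambda=15\sqrt{\log(SAK)}$. Lemma 2(i) with $L=\log(SAK)$ gives
$$\mathbb E_t[V^{*,p}]\le\max_\pi\Big(\bar V_t^\pi+\lambda\sqrt{Z_t^\pi}\Big)+\frac1K.$$
The maximum is attained by $\pi_t$. By Cauchy–Schwarz and Lemma 3,
$$\mathrm{BR}(K)\le1+\lambda\sum_t\mathbb E\sqrt{Z_t^{\pi_t}}\le1+\lambda\sqrt{KSA\log(eK)}.\qquad∎$$

If $\pi_t$ instead maximizes $\bar V_t^\pi+\eta Z_t^\pi$, the inequality $\lambda\sqrt Z\le\eta Z+\lambda^2/(4\eta)$ gives $\mathrm{BR}(K)\le1+\eta SA\log(eK)+K\lambda^2/(4\eta)$. The best $\eta$ yields the same bound. This linearized objective is the inverse-count bonus of Kolter and Ng (2009), scaled as in Lee and Oh (2025).

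### A.5 Proof of Theorem 4

We may assume $d\ge1$, since for $d=0$ the model is known and there is no learning problem. If $K<36\ell$, then $\mathrm{BR}(K)\le K\le6\sqrt{K\ell}$. We may therefore also assume that $\eta=\frac13\sqrt{K/\ell}\ge2$.

Choose affine coordinates $\theta\in\mathbb R^d$ for $p$ in which the prior covariance is $I$. For a function $\varphi$ with values in $[0,1]$, the map $\theta\mapsto p\varphi(s,a)$ is affine. Its gradient $x_\varphi$ satisfies $\|x_\varphi\|^2=w_1(\varphi)\le1/4$.

Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance of $\theta$. Write $\|x\|_M^2=x^\top Mx$, and put
$$M_t=\Sigma_t+\varepsilon I,\qquad R_t=\|\theta-m_t\|^2_{M_t^{-1}},\qquad\Psi_t=\log\det(M_t/\varepsilon).$$
Then $\mathbb E[R_t]\le d$, $\Psi_t\ge0$ and $\Psi_1=d\ell$. In the notation of Algorithm 1,
$$\|x_f\|_{M_t}^2+\|x_g\|_{M_t}^2\le\omega=\rho(\sigma^2+\rho).\tag{8}$$
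Within episode $t$ we abbreviate $\rho_h=\rho_{t,h}(s_h,a_h)$.

**Lemma 6.** *Condition on $p$ and the history before episode $t$. For any stopping time $\tau\in\{1,\dots,H+1\}$ of the trajectory,*
$$V^{*,p}-V^{\pi_t,p}\le\frac{4R_t}\eta+2\eta\,\mathbb E\sum_{h<\tau}\rho_h+\Pr(\tau\le H).$$

*Proof.* Let $\kappa=2R_t/\eta$. The claim is trivial if $\kappa>1/2$, so assume $\kappa\le1/2$. Define $G_\pm(v)=v\pm\kappa v(2-v)$ on $[0,1]$. Then $1\le G_+'\le2$ and $0\le G_-'\le1$.

Fix $(h,s,a)$, and let $\delta_f=(p-\bar p_t)f$ and $\delta_g=(p-\bar p_t)g$. Since $G_\pm$ is quadratic,
$$pG_\pm(f)=G_\pm(\mu)+G_\pm'(\mu)\delta_f\mp\kappa(\sigma^2+\delta_g).$$
By (8), $\delta_f^2+\delta_g^2\le R_t\omega$. Cauchy–Schwarz, the AM–GM inequality and $\eta\ge2$ give
$$2|\delta_f|+\kappa|\delta_g|\le\sqrt{\tfrac{17}8\kappa\eta\rho(\sigma^2+\rho)}\le\kappa(\sigma^2+\rho)+\tfrac{17}{32}\eta\rho\le\kappa\sigma^2+\eta\rho.$$
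Consequently,
$$pG_+(f)\le G_+(\mu)+\eta\rho,\qquad pG_-(f)\ge G_-(\mu)-\eta\rho.\tag{9}$$

We claim that $V_h^{*,p}(s)\le G_+(\tilde V_h(s))$ for all $h$ and $s$. This holds at $h=H+1$. If it holds at $h+1$, then (9) gives $Q_h^{*,p}(s,a)\le r+G_+(\mu)+\eta\rho$. When $\tilde Q_h(s,a)<1$, the right side is at most $G_+(\tilde Q_h(s,a))$, because $G_+'\ge1$. Otherwise $Q_h^{*,p}(s,a)\le1\le G_+(1)$. Maximizing over $a$ proves the claim.

Next let $e_h(s)=G_-(\tilde V_h(s))-V_h^{\pi_t,p}(s)$, so that $e_h\le1$ and $e_{H+1}=0$. The function $G_-$ is non-decreasing and 1-Lipschitz. At the greedy action, (9) therefore gives
$$G_-(\tilde V_h(s))\le G_-(\mu)+r+\eta\rho\le r+pG_-(f)+2\eta\rho.$$
Thus $e_h\le2\eta\rho+pe_{h+1}$. Unrolling up to $\tau$ yields $e_1(s_1)\le2\eta\,\mathbb E\sum_{h<\tau}\rho_h+\Pr(\tau\le H)$. Finally, $G_+-G_-\le2\kappa=4R_t/\eta$. ∎

The bonuses are computed at the start of the episode, but the posterior can change sharply during it. The next lemma stops at the first such change and charges the change to the potential $\Psi$.

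**Lemma 7.** *Let $\Gamma_t=\mathbb E_t[\Psi_t-\Psi_{t+1}]$. There is a stopping time $\tau$ such that, given the history before episode $t$,*
$$\Pr(\tau\le H)\le6\Gamma_t,\qquad\mathbb E_t\sum_{h<\tau}\rho_h\le12\Gamma_t+\tfrac52H\sqrt\varepsilon.$$

*Proof.* Let $m^h,\Sigma^h,M^h,\Psi^h$ be the posterior quantities after observing $s_1,\dots,s_h$. Thus $M^1=M_t$ and $\Psi^{H+1}=\Psi_{t+1}$. Let $\tau$ be the first $h\le H$ at which either $\|m^h-m^1\|_{(M^1)^{-1}}>1$ or $M^h\succeq M^1/2$ fails. Set $\tau=H+1$ if there is no such $h$.

Let $\nu_1,\dots,\nu_d$ be the eigenvalues of $(M^1)^{-1}M^\tau$. The law of total covariance gives $\mathbb E_t\sum_i(1-\nu_i)=\mathbb E_t\|m^\tau-m^1\|^2_{(M^1)^{-1}}$. Hence
$$\mathbb E_t[\Psi^1-\Psi^\tau]=\mathbb E_t\Big[\|m^\tau-m^1\|^2_{(M^1)^{-1}}+\sum_i(\nu_i-1-\log\nu_i)\Big].\tag{10}$$
Let $\mathbb E^h$ denote expectation given the history up to $s_h$. The same identity over one step shows that
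$$\gamma_h:=\mathbb E^h[\Psi^h-\Psi^{h+1}]\ge\mathbb E^h\|m^{h+1}-m^h\|^2_{(M^h)^{-1}}\ge0.\tag{11}$$
By optional stopping, $\mathbb E_t[\Psi^1-\Psi^\tau]=\mathbb E_t\sum_{h<\tau}\gamma_h\le\Gamma_t$. The bracket in (10) is non-negative, and on $\{\tau\le H\}$ it is at least $\log2-1/2>1/6$. This proves the first claim.

For the second, fix $h<\tau$. Let $q$ be the current predictive law of $s_{h+1}$, and let $f,g,\sigma^2,\omega$ be the quantities that the algorithm computed for $(h,s_h,a_h)$. For $\varphi\in\{f,g\}$, the conditional covariance of $m^{h+1}$ with $\varphi(s_{h+1})$ equals that of $\theta$ with $\varphi(s_{h+1})$, which is $\Sigma^hx_\varphi$. Cauchy–Schwarz and (11) give
$$\gamma_h\,\mathbb V_q[\varphi]\ge\|\Sigma^hx_\varphi\|^2_{(M^h)^{-1}}\ge\|x_\varphi\|^2_{M^h}-2\varepsilon\|x_\varphi\|^2\ge\tfrac12w_t(\varphi)-\tfrac12\varepsilon.\tag{12}$$
The middle step uses $\Sigma^h=M^h-\varepsilon I$, and the last uses $M^h\succeq M^1/2$.

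Both $\mathbb V_q[f]$ and $\mathbb V_q[g]$ are at most $qg$. Since $h<\tau$, equation (8) gives
$$qg=\sigma^2+x_g^\top(m^h-m^1)\le\sigma^2+\sqrt\omega\le\tfrac32(\sigma^2+\rho_h).$$
Adding (12) for $f$ and $g$, we obtain $3\gamma_h(\sigma^2+\rho_h)\ge(\omega-3\varepsilon)/2$.

If $\omega\ge6\varepsilon$, the right side is at least $\omega/4=\rho_h(\sigma^2+\rho_h)/4$, so $\rho_h\le12\gamma_h$. Otherwise $\rho_h\le\sqrt\omega\le\frac52\sqrt\varepsilon$. Summing over $h<\tau$ proves the second claim. ∎

*Proof of Theorem 4.* Apply Lemma 6 with the stopping time of Lemma 7, take expectations, and sum over $t$. We have $\sum_t\mathbb E[\Gamma_t]\le\Psi_1=d\ell$ and $KH\sqrt\varepsilon=1$. Using $\eta\ge2$ and $d\ell\ge\log2$,
$$\mathrm{BR}(K)\le\frac{4dK}\eta+(24\eta+6)\,d\ell+5\eta\le\frac{4dK}\eta+35\eta\,d\ell.$$
Substituting $\eta=\frac13\sqrt{K/\ell}$ gives $\mathrm{BR}(K)\le24\,d\sqrt{K\ell}$ for every prior of dimension $d\ge1$. ∎
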